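# Short-sighted probabilistic planning with graded labels: geometric convergence and lower bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic planning, Stochastic Shortest Path Problems, heuristic search, query complexity

## Abstract

Short-sighted planners solve a Stochastic Shortest Path Problem (SSP) through subproblems that contain only the states within $t$ actions of a chosen state. The published guarantees are convergence in the limit for SSiPP and, for Labeled-SSiPP, an iteration bound that is proportional to $1/\epsilon$ and does not improve with $t$. We present a deterministic planner, Graded-SSiPP, that works under the same assumptions: no dead ends, positive costs, and a monotonic admissible heuristic. It returns an $\epsilon$-consistent value function and an $\epsilon$-optimal closed policy after

$$O\left(\Big(1+\frac nt\Big)\Big(1+\frac Dt\log\frac D\epsilon\Big)\right)$$

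subproblems. Here costs are scaled to be at least 1, $0<\epsilon<1$, $n$ counts the states that the heuristic does not rule out, and $D$ bounds their optimal costs.

We also prove three lower bounds. (i) Labeled-SSiPP can need $\Omega(nD/(\epsilon\log(D/\epsilon)))$ iterations once $n$ and $D$ exceed a constant times $t+\log(D/\epsilon)$. (ii) For $n>2t$ and $D\ge2$, our bound is worst-case optimal, up to a constant factor, among planners that change their values only by copying subproblem solutions. (iii) For small $\epsilon$ and sufficiently large $n$, it is optimal in the same sense among all randomized planners that learn about actions only from such solutions.

## 1. Introduction

Many probabilistic planning problems are Stochastic Shortest Path Problems (SSPs) [2] that are too large to solve in one piece. Short-sighted planning, introduced by Trevizan and Veloso [15,17], replaces such a problem by a sequence of small ones. Each keeps the states within $t$ actions of its center and charges the current value estimate on its boundary. This article asks how many of these subproblems are needed.

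Trevizan and Veloso give two answers. Their planner SSiPP converges in the limit [17, Theorem 10]. Its extension Labeled-SSiPP, started from a heuristic $H$, has the bound

$$\epsilon^{-1}\sum_{s}\big(V^*(s)-H(s)\big)\tag{1}$$

on the number of iterations needed to reach $\epsilon$-consistency [17, Corollary 12]. Each iteration solves at least one subproblem. With $n$ states and optimal costs up to $D$, bound (1) is of order $nD/\epsilon$ in the worst case. It is inherited from Labeled RTDP [3] and shows no benefit from the depth $t$. We know of no better published bound for short-sighted planners.

We introduce Graded-SSiPP, which replaces the binary label *solved* by an integer level. If all costs are at least 1, then under the assumptions of [17] it solves at most

$$3\Big(1+\frac{3n}{t}\Big)\left\lceil\frac{3D}{t}\ln\frac{D(D+1)}{\epsilon}\right\rceil\tag{2}$$

subproblems (Theorem 5). For $D\ge 2$ and $t\le\min(n,D)$, this is $O(nDt^{-2}\log(D/\epsilon))$. The dependence on $\epsilon$ thus improves exponentially, and the depth contributes a factor $t^2$. One factor $t$ arises because each level certifies the progress of about $t/3$ Bellman backups. The other arises because levels are raised for about $t/3$ states at a time. The planner need not know $n$ or $D$, and it certifies that its policy is $\epsilon$-optimal.

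The change of algorithm is necessary: for $n$ and $D$ above a constant times $t+\log(D/\epsilon)$, the order $nD/\epsilon$ is tight for Labeled-SSiPP up to a logarithmic factor (Theorem 8). We also match (2), up to a constant factor, in two models. The first allows any schedule of subproblems and covers all $n>2t$ and $D\ge2$ (Proposition 9). The second allows arbitrary computation on the solver's answers, and needs small $\epsilon$ and large $n$ (Theorem 12).

Section 2 fixes the notation and discusses earlier work. Section 3 shows what a single subproblem certifies. Section 4 presents the planner and its guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background and related work

### 2.1. Stochastic shortest path problems

An SSP $\mathbb S=\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ has finitely many states and actions, an initial state $s_0\notin\mathsf G$, goal states $\mathsf G$, transition probabilities $P$, and positive costs $C$. The applicable actions may depend on the state, and goals have none. We choose the unit of cost so that $C\ge1$.

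Value functions are real-valued and vanish on $\mathsf G$. For $x\notin \mathsf G$, write

$$Q_V(x,a)=\sum_yP(y|x,a)\,[C(x,a,y)+V(y)],\qquad (BV)(x)=\min_aQ_V(x,a).$$

An action attaining the minimum is *greedy*, and $|(BV)(x)-V(x)|$ is the *residual* of $x$. For a policy $\sigma$, let $V^\sigma$ be its expected cost and $\mathsf S^\sigma$ the set of states it can reach from $s_0$. The policy is *closed* if it is defined on $\mathsf S^\sigma\setminus\mathsf G$.

**Assumption 1.** A goal is reachable from every state.

We make this assumption throughout. The optimal value function $V^*$ is then finite, it is the unique fixed point of $B$, and $B^kV\to V^*$ for every $V$ [2].

A *monotonic lower bound* is a function $V$ with $V\le BV$ and $V\le V^*$. The heuristic $H$ is always a monotonic lower bound. Since $\max(H,0)$ is one too, we take $H\ge0$.

**Definition 1** *($\epsilon$-solution).* A pair $(V,\sigma)$ is an $\epsilon$-solution if $\sigma$ is closed and, at every $x\in\mathsf S^\sigma\setminus\mathsf G$, the action $\sigma(x)$ is greedy for $V$ and

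$$|(BV)(x)-V(x)|\le\epsilon,\qquad V(x)\le V^*(x)\le V^\sigma(x)\le V(x)+\epsilon .$$

The first inequality is the $\epsilon$-consistency of [17]. The others add that $\sigma$ is $\epsilon$-optimal.

**Definition 2** *(Eligible states).* The set $\mathsf S_H$ consists of the nongoal states reachable from $s_0$ using, at each state $x$, only actions with $Q_H(x,a)\le V^*(x)$. We denote by $n$ and $D$ upper bounds on $|\mathsf S_H|$ and $\max_{x\in \mathsf S_H}V^*(x)$, and put $\beta=1-1/D$.

The set $\mathsf S_H$ shrinks as the heuristic improves. For $H=V^*$, it contains only states reachable through optimal actions.

Let $\delta(s,x)$ be the least number of actions that can lead from $s$ to $x$ with positive probability.

**Definition 3** *(Short-sighted SSP [17]).* The $(s,t)$-short-sighted SSP with heuristic $V$ contains the states $x$ with $\delta(s,x)\le t$. Its nongoal states at distance $t$ become *artificial goals*, and entering an artificial goal $x$ costs an extra $V(x)$.

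### 2.2. Related work

SSiPP [15,17] generalizes the trials of RTDP [1]. It solves a short-sighted SSP, stores the values of the states reached by the resulting policy, follows that policy to a real or artificial goal, and repeats. Other shapes of subproblem are treated in [16].

Each iteration of Labeled-SSiPP [17, Algorithms 3 and 4] runs one such trial from $s_0$. It then calls the CheckSolved procedure of Bonet and Geffner [3] on the visited states, in reverse order, until a call fails. CheckSolved explores the greedy policy from a state, without expanding states whose residual exceeds $\epsilon$. If it meets no such state, it labels everything explored as solved. Otherwise it fails, and backs up the explored states in reverse order. The planner stops when $s_0$ is solved.

The closest precedent for our levels is LR²TDP [9], which solves finite-horizon problems for increasing horizons and labels states by the number of steps to go. FLARES [13] and soft labeling [14] use labels that certify consistency only near a state. LAO\* [8] with an exact solver terminates finitely, but its subproblems can grow to the whole explored graph. For finite horizons, $h$-RTDP [5] has a bound proportional to $1/(h\epsilon)$ on its number of $\epsilon$-suboptimal episodes, where $h$ is the look-ahead depth.

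We use two known ideas. Value iteration contracts the error relative to $V^*$ when each step costs a fixed fraction of $V^*$, as in Lincoln and Rantzer [11]. A small residual bounds the cost of a greedy policy, as in Hansen [7]. Our contribution to the upper bound is the schedule of subproblems and its amortized analysis.

The lower bounds for accelerated value iteration in [6,10] count evaluations of the whole operator $B$ under a span condition. Ours count local subproblems, so they must also capture the dependence on $n$ and $t$. Theorem 12 follows the general method of hiding a chain that an oracle reveals one link at a time [12].

## 3. Short-sighted updates

Our unit of work is the solution of one short-sighted SSP. As in Labeled-SSiPP, states already considered solved are treated as artificial goals.

**Definition 4** *(Update).* Given a center $s\notin\mathsf G$, a value function $V$, and a set of states $\mathsf X$, the *interior* is

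$$\mathsf I=\{x:\delta(s,x)<t\}\setminus(\mathsf G\cup\mathsf X).$$

Update$(s,V,\mathsf X)$ returns the function $W$ with $W=BW$ on $\mathsf I$ and $W=V$ elsewhere. It also returns an action $\pi(x)$ that is greedy for $W$ at every nongoal $x$ with $\delta(s,x)<t$.

On $\mathsf I$, $W$ is the optimal value function of the short-sighted SSP with the extra artificial goals $\mathsf X$, so it exists and is unique [2]. Unlike SSiPP, we store $W$ on the whole interior. Section 4.2 shows that an approximate solution suffices.

**Lemma 1.** *If $V\ge H$ is a monotonic lower bound, then so is $W$, and $W\ge V$. Moreover, $\pi$ leads from eligible states only to eligible states and goals.*

**Proof.** Let $B_{\mathsf I}$ apply $B$ on $\mathsf I$ and leave the other values unchanged. For a monotonic lower bound $U$, we have $U\le B_{\mathsf I}U\le BU\le B(B_{\mathsf I}U)$ and $BU\le V^*$. Thus $B_{\mathsf I}U$ is a monotonic lower bound above $U$. The first claim follows from $W=\lim_kB_{\mathsf I}^kV$. For the second, $Q_H(x,\pi(x))\le Q_W(x,\pi(x))=(BW)(x)\le V^*(x)$. □

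We divide the depth into three parts. Put

$$r=\lceil t/3\rceil,\qquad\lambda=\beta^r\le e^{-t/(3D)},$$

and note that $t\ge3r-2$.

**Definition 5** *(Segment and escape path).* A *segment* $L$ is a nonempty sequence of at most $r$ distinct eligible states, each a possible successor of the previous one. Consider an update centered at its first state $s$.

- A *free path* is a sequence $x_0,\dots,x_m$, with $m\ge1$, such that $x_0\in L$, every step has positive probability under $\pi$, and $x_1,\dots,x_m\notin\mathsf G\cup\mathsf X$. The set of endpoints of free paths is $\mathsf Y$.
- An *escape path* is a free path of distinct states with $\delta(s,x_m)=t$. Its *tail* consists of its last $r$ states.
- The *rim* is the set of states $x$ with $2r-1\le\delta(s,x)\le t$.

The distance from $s$ is at most $r-1$ on $L$ and grows by at most one per step. An escape path therefore has at least $t-r+1\ge r$ steps, and its tail lies in the rim. Under the conditions of Lemma 1, the tail is a segment of exactly $r$ states, disjoint from $\mathsf X$.

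We say that $x$ is *$\alpha$-accurate* for $V$ if $V(x)\ge(1-\alpha)V^*(x)$.

**Lemma 2.** *Let $V\ge H$ be a monotonic lower bound, let $\alpha\in[0,1]$, and consider an update centered at the first state of a segment $L$.*

*(i) Suppose that $L\cap\mathsf X=\emptyset$, that the states of $\mathsf X$ are $\lambda\alpha$-accurate for $V$, and that every escape path contains a rim state that is $\alpha$-accurate for $V$. Then the states of $L$ are $\lambda\alpha$-accurate for $W$.*

*(ii) Suppose that the states of $\mathsf X$ are $\alpha$-accurate for $V$ and that there is no escape path. Then $\mathsf Y\subseteq\mathsf I$, and the states of $\mathsf Y$ are $\alpha$-accurate for $W$.*

**Proof.** (i) Run $\pi$ from $x_0=q\in L$, and let $C_i$ be the cost of the first $i$ actions. Let $\tau$ be the first time at which the state is in $\mathsf G\cup\mathsf X$ or is a rim state that is $\alpha$-accurate for $V$.

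All states visited before $\tau$ are interior. Otherwise the trajectory would reach distance $t$ before time $\tau$, and erasing its loops would give an escape path with no $\alpha$-accurate rim state. On $\mathsf I$ we have $W(x)=Q_W(x,\pi(x))$. Since $W\ge0$ and $C\ge1$, it follows that $E[\tau]\le W(q)$ and

$$W(q)=E\big[C_\tau+W(x_\tau)\big].\tag{3}$$

Put $\alpha_i=\alpha\beta^{\max(r-i,0)}$. This sequence is nondecreasing, runs from $\lambda\alpha$ to $\alpha$, and satisfies $\beta\alpha_{i+1}\le\alpha_i$. If $x_\tau\notin\mathsf G\cup\mathsf X$, then $\delta(q,x_\tau)\ge(2r-1)-(r-1)=r$, so $\alpha_\tau=\alpha$. In every case, therefore,

$$W(x_\tau)\ge V(x_\tau)\ge(1-\alpha_\tau)V^*(x_\tau).$$

For an eligible state $x$ and any action, with random cost $C$ and successor $y$,

$$E\big[C+(1-\alpha_{i+1})V^*(y)\big]\ \ge\ \alpha_{i+1}+(1-\alpha_{i+1})V^*(x)\ \ge\ (1-\beta\alpha_{i+1})V^*(x).$$

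The first inequality uses $C\ge1$ and $E[C+V^*(y)]\ge V^*(x)$, and the second uses $V^*(x)\le D$. Hence $C_i+(1-\alpha_i)V^*(x_i)$, stopped at $\tau$, is a submartingale with bounded increments. Optional stopping and (3) give $W(q)\ge(1-\lambda\alpha)V^*(q)$.

(ii) A free path ending at distance $t$ would give an escape path after erasing loops, so $\mathsf Y\subseteq\mathsf I$. From $q\in\mathsf Y$, the policy $\pi$ stays in $\mathsf Y$ until the time $\tau$ at which it enters $\mathsf G\cup\mathsf X$. Equation (3) holds for this $\tau$, and so $W(q)\ge(1-\alpha)E[C_\tau+V^*(x_\tau)]\ge(1-\alpha)V^*(q)$. □

## 4. Short-sighted planning with graded labels

Graded-SSiPP gives each state an integer level, and level $j$ certifies that the state is $\lambda^j$-accurate. The procedure Raise (Algorithm 1) brings a segment to level $j$. After each update, either Lemma 2(i) applies, or an escape path exhibits $r$ states of low level. In the latter case, Raise deals with those states first.

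```
Raise(segment L, level j)
1  loop
2      (V, π) ← Update(first state of L, V, solved)
3      if some escape path has level < j − 1 at all its rim states then
4          Raise(tail of that path, j − 1)
5      else
6          level(x) ← j for all x ∈ L
7          return
```

**Algorithm 1:** Raising a segment. The function $V$ and the levels are global.

The planner (Algorithm 2) works in phases. During phase $k$, *solved* denotes the current set of states of level $k$. The phase enlarges this set until it is closed under a greedy policy.

```
Graded-SSiPP(SSP, depth t, heuristic H, ε)
1  V ← H;  every level is 0 by default
2  for k = 1, 2, ... do
3      Raise(⟨s0⟩, k);  open ← {⟨s0⟩}
4      while open ≠ ∅ do
5          pick L ∈ open;  (V, π) ← Update(first state of L, V, solved)
6          if there is an escape path, with tail L′, then
7              Raise(L′, k);  add L′ to open
8          else
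9              for all x ∈ L ∪ Y do  level(x) ← k;  σ(x) ← π(x)
10             remove L from open
11     η ← maximum over solved x of Q_V(x, σ(x)) − V(x)
12     v ← maximum over solved x of V(x)
13     if η(1 + v) ≤ ε then return (V, σ)
```

**Algorithm 2:** Graded-SSiPP. Escape paths and $\mathsf Y$ refer to the latest update.

Each test for an escape path is a single search in the graph of $\pi$. For line 3 of Raise, one first deletes the rim states of level at least $j-1$.

We first count the updates in each phase (Lemma 3), then prove geometric convergence (Theorem 4), and finally bound the total work (Theorem 5).

**Lemma 3.** *The first $k$ phases terminate and make at most $3k(1+3n/t)$ updates in total.*

**Proof.** When Raise$(L,j)$ is called, all states of $L$ have level below $j$. For a recursive call, this follows from the test, because tails lie in the rim. For the calls in Algorithm 2, it holds because no state is solved when a phase starts and tails avoid solved states.

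While Raise$(L,j)$ is running, nested calls assign only levels below $j$. Thus levels never decrease, and two calls with the same $j$ never overlap in time. The earlier call leaves its segment at level $j$, so the segments of the two calls are disjoint.

All these segments lie in $\mathsf S_H$ by Lemma 1, and all except $\langle s_0\rangle$ have $r$ states. There are therefore at most $1+n/r$ calls for each $j$. A call with $j=1$ makes no recursive call, so the first $k$ phases make at most $k(1+n/r)$ calls.

Every update is followed, before the next update, by a call of Raise, a return from Raise, or a removal from *open*. Each of these three events occurs at most once per call. The claim follows from $r\ge t/3$. □

**Theorem 4.** *Let Assumption 1 hold, let $C\ge1$, and let $H\ge0$ be a monotonic lower bound. At the end of phase $k$, $V$ is a monotonic lower bound and:*

*(i) $s_0$ is solved, and at every solved state $\sigma$ is greedy for $V$ and leads only to solved states and goals;*

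*(ii) $V^*(x)-V(x)\le\lambda^kV^*(x)\le De^{-kt/(3D)}$ for every solved $x$;*

*(iii) $V^*(x)-V(x)\le De^{-kt/(3D)}/p$ for every state $x$ that some optimal policy visits from $s_0$ with probability $p>0$.*

**Proof.** By Lemma 1, $V$ remains a monotonic lower bound and never decreases, so accuracy is never lost. We show by induction on the level assignments that states of level $j$ are $\lambda^j$-accurate. For level 0, this says that $V\ge0$. For line 6 of Raise, apply Lemma 2(i) with $\alpha=\lambda^{j-1}$: the solved states have level $k\ge j$, and the states of $L$ have level below $j$ and so are unsolved. For line 9 of Algorithm 2, the states of $L$ already have level $k$, and Lemma 2(ii) with $\alpha=\lambda^k$ covers $\mathsf Y$. This proves (ii).

Every state that receives level $k$ passes through line 9 before the phase ends. At that moment $\sigma(x)$ is greedy, and after line 9 all its successors are goals or solved states. Updates do not change their values during the rest of the phase. Hence $Q_V(x,\sigma(x))$ stays constant, while the $Q$-values of the other actions can only increase. This proves (i).

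For (iii), let $e=V^*-V\ge0$ and let $\pi^*$ be optimal. The inequality $V(x)\le Q_V(x,\pi^*(x))$ gives $e(x)\ge\sum_yP(y|x,\pi^*(x))\,e(y)$. Thus $e$ is a nonnegative supermartingale along $\pi^*$. Stopping at the first visit to $x$ gives $e(s_0)\ge p\,e(x)$, and (ii) bounds $e(s_0)$. □

With line 13 omitted, part (iii) gives the convergence that [17, Theorem 10] states for SSiPP, now with a deterministic geometric rate. Our main result is the following.

**Theorem 5.** *Under the conditions of Theorem 4, for every $t\ge1$ and $0<\epsilon<1$, Graded-SSiPP returns an $\epsilon$-solution after at most*

$$3\Big(1+\frac{3n}{t}\Big)\left\lceil\frac{3D}{t}\ln\frac{D(D+1)}{\epsilon}\right\rceil$$

*updates, all centered at eligible states.*

**Proof.** By Theorem 4, at the end of phase $k$ every solved $x$ satisfies

$$0\le Q_V(x,\sigma(x))-V(x)=(BV)(x)-V(x)\le V^*(x)-V(x)\le\lambda^kD.$$

Also $v\le D$, so the test in line 13 succeeds once $\lambda^kD(D+1)\le\epsilon$. Lemma 3 and $\lambda\le e^{-t/(3D)}$ give the bound.

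Suppose that the test succeeds. Then $\eta\le\epsilon<1$, so $V$ is $\epsilon$-consistent. Since $C\ge1$, every solved $x$ satisfies $V(x)\ge E[(1-\eta)C+V(y)]$ under $\sigma(x)$. Iterating along $\sigma$ and using $V\ge0$ gives $V(x)\ge(1-\eta)V^\sigma(x)$. The test also implies $\eta v\le\epsilon-\eta\le\epsilon(1-\eta)$. Therefore

$$V^\sigma(x)-V(x)\le\frac{\eta v}{1-\eta}\le\epsilon.\qquad\square$$

### 4.1. Taking advantage of loops

A short-sighted SSP accounts for arbitrarily long trajectories inside its boundary, which can make it stronger than $t$-step look-ahead [17, Corollary 5]. The same planner therefore has a better bound when it is expensive to move away from a state.

**Corollary 6.** *In Theorem 5, suppose that for some $g>0$,*

$$E[C_\tau]\ge g\Pr\big[x_\tau\notin\mathsf G\text{ and }\delta(q,x_\tau)\ge r\big]$$

*for every policy started at an eligible state $q$ and every stopping time $\tau$ of finite mean. Then the factor $3D/t$ inside the ceiling can be replaced by $1+D/g$.*

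**Proof.** It suffices to prove Lemma 2(i) with $\lambda=D/(D+g)\le e^{-1/(1+D/g)}$. In (3), let $F$ be the event $x_\tau\notin\mathsf G\cup\mathsf X$. On $F$, the state $x_\tau$ is eligible, $\alpha$-accurate, and at distance at least $r$ from $q$. Thus

$$W(x_\tau)\ge(1-\lambda\alpha)V^*(x_\tau)-\alpha(1-\lambda)D\,\mathbf 1_F .$$

Using $E[C_\tau+V^*(x_\tau)]\ge V^*(q)$ and $E[C_\tau]\ge g\Pr[F]$, we obtain

$$W(q)\ge(1-\lambda\alpha)V^*(q)+\alpha\big(\lambda g-(1-\lambda)D\big)\Pr[F].$$

The last term is zero. □

For example, let the states lie on a line, and let every action move one step left or right with equal positive probabilities and otherwise stay put. Then $E[C_\tau]\ge E[\tau]\ge E[(x_\tau-q)^2]$, so we may take $g=r^2$. The leading term of the bound becomes $nDt^{-3}\log(D/\epsilon)$.

### 4.2. Using an approximate solver

In practice, subproblems are solved only up to a small residual. The resulting errors do not accumulate over the levels.

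**Corollary 7.** *Let $\theta=\epsilon/(2D(D+1))$. Suppose that each update returns a monotonic lower bound $W\ge V$, equal to $V$ outside $\mathsf I$, and greedy actions $\pi$ for $W$, with $BW-W\le\theta$ on $\mathsf I\cap(L\cup\mathsf Y)$. Then Theorem 5 holds with $\epsilon/2$ in place of $\epsilon$ inside the logarithm.*

**Proof.** The proof that $\pi$ preserves eligibility is unchanged. Since $C\ge1$, equation (3) becomes $W(q)\ge E[(1-\theta)C_\tau+W(x_\tau)]$, with $E[\tau]$ still finite. The proof of Lemma 2 then applies with accuracy measured for $V/(1-\theta)$ and $W/(1-\theta)$. States of level $k$ thus satisfy $V\ge(1-\theta)(1-\lambda^k)V^*$, so $\eta\le(\theta+\lambda^k)D$. The test succeeds once $\lambda^kD(D+1)\le\epsilon/2$. The remaining arguments are unchanged. □

These conditions hold for any solver that starts from $V$, performs Bellman backups on interior states, keeps all the resulting values, and stops when the stated residual condition is met.

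## 5. Lower bounds

In this section the heuristic is zero. Every instance satisfies Assumption 1 and has costs at least 1, at most $n$ nongoal states, and $V^*\le D$. Theorem 5 therefore applies to all of them.

### 5.1. Labeled-SSiPP

CheckSolved stops at the first state with a large residual. A change deep in the problem can therefore be forced to travel toward $s_0$ in pieces of size about $\epsilon$.

**Theorem 8.** *Let $t\ge1$, $0<\epsilon<1$, $D\ge1$, and $m=1+\lceil\log_2(D/\epsilon)\rceil$. If $D\ge2t+8m$ and $n\ge2(t+m+1)$, there is an instance on which Labeled-SSiPP with depth $t$ needs at least $T=nD/(24m\epsilon)$ iterations with probability at least $1/2$.*

**Proof.** The only action of $s_0$ leads to $c_1$ with probability $1/(2T)$ and otherwise to the goal. The states $c_1,\dots,c_t$ form a deterministic path. At $c_t$, one chooses among $b=\lfloor(n-t-1)/m\rfloor\ge n/(2m)$ disjoint chains and moves to the first state of the chosen chain.

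In a chain $x_1,\dots,x_m$, each $x_i$ with $i<m$ moves to $x_i$ or $x_{i+1}$ with probability $1/2$ each. The state $x_m$ moves to the goal at cost $\ell=D/2$. All other costs are 1, so $V^*\le t+2m+\ell\le D$.

With probability at least $1/2$, none of the first $\lfloor T\rfloor$ trials enters $c_1$. Assume this event, and suppose that the planner stops within $\lfloor T\rfloor$ iterations. Each iteration solves the short-sighted SSP at $s_0$, which changes no value in a chain. It then makes one call of CheckSolved from $s_0$, which enters at most one chain.

Fix a chain, and let $\rho_i\ge0$ be the residual of $x_i$. A failing call that enters this chain stops at the first $x_j$ with $\rho_j>\epsilon$ and backs up $x_j,\dots,x_1$. The increases $d_i$ of their values satisfy

$$d_j=\rho_j,\qquad d_i=\rho_i+d_{i+1}/2\le\epsilon+d_{i+1}/2\quad(i<j).\tag{4}$$

Afterwards, the residual of $x_i$ is at most $d_i/2$ for $i\le j$ and is unchanged for $i>j$.

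Until the first call with $j=m$, we have $V(x_m)=0$ and hence $V(x_i)\le2(m-i)$. When that call starts,

$$\rho_i\le2\epsilon+\ell\,2^{i-m}\quad\text{for all }i.\tag{5}$$

Whenever (5) holds, backward induction in (4) gives the same bound for $d_i$, so (5) holds after the call as well. From then on, each call raises $V(x_1)$ by at most $2\epsilon+\ell2^{1-m}\le3\epsilon$.

At termination, all residuals in the greedy chain are at most $\epsilon<1$. This forces $V(x_m)=\ell$ and $V(x_i)\ge V(x_{i+1})$, so $V(x_1)\ge\ell$. Since that chain is greedy, $V(x_1)\ge\ell$ in every chain. Each chain has therefore received at least $(\ell-2m)/(3\epsilon)\ge D/(12\epsilon)$ failing calls. This makes at least $T$ failing calls before the successful one, a contradiction. □

### 5.2. Planners that propagate values

A planner *propagates values* if it changes $V$ only by calling Update$(s,V,\mathsf X)$ and copying some or all of the returned values. It may choose $s$ and $\mathsf X$ in any way, even with full knowledge of the SSP.

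**Proposition 9.** *Let $t\ge1$, $n>2t$, $D\ge2$, and $0<\epsilon<1$. There is an instance on which every planner that propagates values needs at least*

$$\left\lfloor\frac{n-1}{2t}\right\rfloor\left\lceil\frac{D-1}{t}\ln\frac D\epsilon\right\rceil$$

*updates to obtain an $\epsilon$-solution.*

**Proof.** Each nongoal state has one action, which costs 1 and reaches the goal with probability $1/D$. Thus $V^*=D$ on all nongoal states. With the remaining probability, $s_0$ enters one of $\lfloor(n-1)/(2t)\rfloor$ branches uniformly at random, and every other state advances along its branch. A branch is a path of $t-1$ states followed by a cycle of $t+1$ states.

An update changes values on a cycle only if its center is in that branch. Its interior then contains at most $t$ states. Each new value on the cycle therefore satisfies $D-W(x)=\beta^d(D-V(y))$ for some $y$ on the cycle and some $d\le t$. After $N$ such updates, every error on the cycle is at least $D\beta^{tN}$.

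An $\epsilon$-solution requires $D\beta^{tN}\le\epsilon$ in every branch. The claim follows from $\ln(1/\beta)\le1/(D-1)$. □

This matches (2) up to an absolute constant throughout the stated range.

### 5.3. Black-box planners

Proposition 9 does not cover planners that extrapolate values, or that remember the actions they have seen and solve the resulting model exactly. We now allow both.

**Definition 6** *(Black-box planner).* A black-box planner is a randomized algorithm that knows $\mathsf S,s_0,\mathsf G,\delta,t,D,\epsilon$ and learns about the actions only by calling Update. It may supply any center, any set $\mathsf X$, and any value function. Each returned action is described by its costs and transition probabilities. The planner must be correct for every tie-breaking rule of the solver. Its time and memory are unrestricted.

Graded-SSiPP is a black-box planner. For the rest of this section, let $t\ge1$ and $D\ge2$, and assume

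$$K=\left\lfloor\frac{D-1}{5t}\ln\frac1{8\epsilon}\right\rfloor\ge1,\qquad n\ge22\,tK^4.\tag{6}$$

Put $M=2K^2$ and $m=\lfloor(n-1)/t\rfloor-1$. Then $m\ge n/t-2$, so $m\ge20K^4$ and $m\ge10n/(11t)$.

**Example 1** *(Hidden chain).* The nongoal states are $s_0$ and $m+1$ corridors of $t$ states each. Corridor $i\in\{0,\dots,m\}$ starts at $y_i$ and ends at $z_i$. All costs are 1. A corridor state other than $z_i$ has one action, which advances with probability $\beta$ and otherwise reaches the goal.

For a distribution $\mu$ on $\{0,\dots,m\}$, the action $a_\mu$ leads to $y_i$ with probability $\beta\mu(i)$ and to the goal with probability $1/D$. The state $s_0$ and every $z_i$ have all the actions $a_\mu$ with $\mu$ uniform on an $M$-element set. The state $z_0$ also has an action that reaches the goal with certainty. We call all these actions *public*. They define an SSP $\mathbb S_0$.

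Let $i_0=0$, and let $i_1,\dots,i_K$ be distinct elements of $\{1,\dots,m\}$. For $1\le j\le K$, the distribution $\mu_j$ puts mass $1/M$ on each of $i_0,\dots,i_{j-2}$ and the remaining mass on $i_{j-1}$. The SSP $\mathbb S_j$ is obtained from $\mathbb S_{j-1}$ by adding the *hidden* action $a_{\mu_j}$ at $z_{i_j}$.

All these SSPs have the same $\delta$ and satisfy $V^*\le D$. The solver breaks ties by a fixed order in which public actions come first.

The next two lemmas show that the last hidden action affects $V^*(s_0)$, and that the public actions conceal the hidden ones from most calls.

**Lemma 10.** *The values of $V^*(s_0)$ in $\mathbb S_{K-1}$ and $\mathbb S_K$ differ by more than $2\epsilon$.*

**Proof.** See Appendix A. □

**Lemma 11.** *The arguments of a call determine an index $i$ and an $M$-element set of indices $Z$ with the following properties. In every $\mathbb S_j$, hidden actions at states other than $z_i$ do not affect the answer. The answer is the same as in $\mathbb S_0$ unless $i=i_l$ and $i_{l-1}\in Z$ for some $1\le l\le j$.*

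**Proof.** See Appendix A. □

**Theorem 12.** *Let $t\ge1$ and $D\ge2$, and assume (6). Suppose that a black-box planner estimates $V^*(s_0)$ within $\epsilon$, with probability at least $2/3$, on every unit-cost SSP with at most $n$ nongoal states and $V^*\le D$. Then it makes more than $nK/(88t)$ calls in the worst case.*

**Proof.** Let $N=\lfloor m/20\rfloor\ge m/40$. Suppose that the planner always makes at most $nK/(88t)\le KN/2$ calls. Draw the distinct indices $i_1,\dots,i_K$ uniformly at random.

We simulate the planner in stages $j=1,\dots,K$. In stage $j$, calls are answered according to $\mathbb S_j$. The stage ends after a call whose index is $i_j$, which we call a *hit*, or after $N$ calls, whichever comes first. The simulation stops when the planner halts, when stage $K$ ends, or when the planner attempts to exceed $KN/2$ calls.

A call $(i,Z)$ in stage $j$ is a *jump* if $i=i_l$ and $i_{l-1}\in Z$ for some $l>j$.

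Condition on the planner's random bits and on $i_1,\dots,i_{j-1}$. These determine all earlier stages. By Lemma 11, the answers in stage $j$ agree with those of $\mathbb S_{j-1}$ until a hit occurs. The calls of stage $j$ therefore form a prefix of a fixed list of at most $N$ calls. This has two consequences.

First, stage $j$ has a hit with probability at most $N/(m-j+1)\le1/10$. If all $K$ stages end within $KN/2$ calls, at least $K/2$ of them have a hit. By Markov's inequality, this has probability at most $1/5$.

Second, for $l>j$, the pair $(i_{l-1},i_l)$ is uniform over the ordered pairs of distinct unused indices. A fixed call is thus a jump for this $l$ with probability at most $M/((m-j+1)(m-j))\le4M/m^2$. Summing over calls and over pairs $j<l$, the probability of any jump is at most

$$\frac{K^2}{2}\cdot N\cdot\frac{4M}{m^2}\le\frac{K^4}{5m}\le\frac1{100}.$$

With probability at least $0.79$, there is no jump and stage $K$ does not end. In that case, by Lemma 11, every simulated answer is the true answer in both $\mathbb S_{K-1}$ and $\mathbb S_K$. The planner then returns the same estimate on both, and by Lemma 10 it is wrong on at least one. Its two average error probabilities sum to at least $0.79>2/3$, a contradiction. □

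If also $\epsilon\le1/(8D)$, then $\ln(D(D+1)/\epsilon)\le7\ln(1/(8\epsilon))$. In this range, Theorems 5 and 12 show that the black-box complexity is

$$\Theta\left(\frac{nD}{t^2}\log\frac1\epsilon\right),$$

both for finding an $\epsilon$-solution and for merely estimating $V^*(s_0)$.

Some condition on $n$ is to be expected, since fixed points of max-norm contractions can be approximated with a number of evaluations polynomial in the dimension and $\log(1/\epsilon)$ [4]. Theorem 12 also uses many actions per state, and it does not cover planners that read the action lists directly.

## 6. Conclusion

Graded labels reduce the worst-case number of short-sighted SSPs from a quantity proportional to $1/\epsilon$ to $O((1+n/t)(1+(D/t)\log(D/\epsilon)))$, under the assumptions used for Labeled-SSiPP. Labeled-SSiPP itself cannot achieve this bound. In the parameter ranges of Section 5, neither a better schedule of updates nor arbitrary processing of the solver's answers improves it by more than a constant factor.

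Our bounds count subproblems. The size of a subproblem can grow quickly with $t$, so the depth that minimizes running time depends on the domain, and we have not evaluated it experimentally. It remains open to determine the black-box complexity when $n$ is below the threshold in (6), and to obtain comparable guarantees for problems with dead ends.

## Appendix A. Proof of Lemmas 10 and 11

**Proof of Lemma 10.** Put $\gamma=\beta^t$. In either SSP, let $u_i=D-V^*(z_i)$ and $w=D-V^*(s_0)$. Then $u_0=D-1$ and $D-V^*(y_i)=\beta^{t-1}u_i$, so

$$D-Q_{V^*}(\cdot,a_\mu)=\gamma\sum_i\mu(i)u_i .$$

Hence $w$ is $\gamma$ times the mean of the $M$ largest $u_i$. Moreover, $u_i\ge w$ for every $i$, with equality when $z_i$ has the same actions as $s_0$.

Consider first $\mathbb S_{K-1}$. Put $g_j=u_{i_j}-w\ge0$ for $0\le j<K$, and let $\Gamma=\sum_{j<K}g_j$. Then

$$w=\gamma\,(w+\Gamma/M).\tag{A.1}$$

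For $1\le j\le K$, define $h_j=\gamma\sum_i\mu_j(i)u_i-w$. By (A.1),

$$h_j=\gamma\Big[\Big(1-\frac jM\Big)g_{j-1}-\frac1M\sum_{l=j}^{K-1}g_l\Big].$$

For $1\le j<K$, the Bellman equation gives $g_j=\max(0,h_j)\le g_{j-1}$. Substituting $g_l\le g_{j-1}$ shows that $h_j\ge\gamma(1-K/M)g_{j-1}$ for all $1\le j\le K$. Since $M=2K^2$,

$$h_K\ge\gamma^K\Big(1-\frac1{2K}\Big)^Kg_0\ge\frac{\gamma^Kg_0}{2}.\tag{A.2}$$

Let $\xi=K(1-\gamma)$. Equation (A.1) and $\Gamma\le Kg_0$ give $w\le g_0/(2\xi)$. We also have $g_0+w=D-1$ and $(D-1)(1-\gamma)\ge(D-1)/D\ge1/2$. Therefore

$$g_0\ge\frac{2\xi(D-1)}{2\xi+1}\ge\frac K{2\xi+1}.\tag{A.3}$$

Let primes denote the quantities in $\mathbb S_K$. Adding an action cannot increase optimal costs, so $u'\ge u$. The new action gives $u'_{i_K}\ge w+h_K$. Using at $s_0$ a public action whose support contains $i_0,\dots,i_K$, we get

$$w'\ge\frac\gamma M\big[(K+1)w+\Gamma+h_K+(M-K-1)w'\big].$$

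Subtracting (A.1), and then applying (A.2) and (A.3), yields

$$w'-w\ \ge\ \frac{\gamma h_K}{M(1-\gamma)+\gamma(K+1)}\ \ge\ \frac{\gamma h_K}{2K(\xi+1)}\ \ge\ \frac{\gamma^{K+1}}{4(2\xi+1)(\xi+1)}.$$

Now $(2\xi+1)(\xi+1)\le e^{3\xi}\le\gamma^{-3K}$, so $w'-w\ge\gamma^{5K}/4$. Finally, $\ln(1/\beta)<1/(D-1)$ and (6) give $\gamma^{5K}>e^{-5Kt/(D-1)}\ge8\epsilon$. □

**Proof of Lemma 11.** Let $i$ be the index of the corridor containing the center, or $0$ if the center is $s_0$. Every $z_{i'}$ with $i'\ne i$ is at distance at least $t$ from the center, so its actions do not affect the answer.

Let $W_0$ be the value function returned in $\mathbb S_0$. Let $Z$ index the $M$ smallest of the numbers $W_0(y_0),\dots,W_0(y_m)$, with ties broken by index. Both depend only on the arguments of the call.

If $z_i$ has no hidden action, the answer is the same as in $\mathbb S_0$. Suppose that it has the hidden action $a_{\mu_l}$ and that $i_{l-1}\notin Z$. Then $\mu_l$ gives mass at most $1/M$ to every element of $Z$. The uniform distribution on $Z$ is obtained from $\mu_l$ by moving mass from outside $Z$ into $Z$, and this cannot increase the mean of $W_0(y_\cdot)$.

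Some public action is therefore at least as good as $a_{\mu_l}$ for $W_0$. So $W_0$ also satisfies the equations of the update in $\mathbb S_j$, and by uniqueness it is the returned function. The tie-breaking rule selects the same public actions as in $\mathbb S_0$. □
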